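# A Logarithmic Connectivity Barrier for Worst-Case Trust-Based Consensus Against Full-Information Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yemini, Nedić, Goldsmith and Gil showed that stochastic trust observations permit consensus despite any number of malicious agents, with small deviation after an observation window logarithmic in that number. We determine how much an arbitrary protocol can shorten this window in the worst case. At most $n$ legitimate agents form a $\lambda$-edge-connected graph, $\lambda\ge3$, among $N\to\infty$ agents. The malicious agents see all past and current observations. Testing each neighbor separately takes $(1+o(1))\ln N/D$ rounds, where $D\in(0,\infty)$ is the Kullback–Leibler divergence of the trust values. We show that: 1) for $n\ge8\lambda$, there are networks on which every protocol needs a fraction $1-(8\lambda/n)^{1/(12\lambda)}$ of this time; 2) with unrestricted messages and computation, a fraction $1-n^{-2/(\lambda-2)}$ suffices on every network; and 3) the optimal worst-case fraction is therefore $1-n^{-\Theta(1/\lambda)}$ when $n\ge64\lambda^2$. In this range, the speedup that sharing observations can guarantee tends to one if $\lambda=o(\ln n)$, and has order $\lambda/\ln n$ if $\lambda\ge\ln n$.

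## I. Introduction

This paper asks how quickly agents can agree when most of their neighbors are malicious and the only evidence of legitimacy is a noisy physical measurement. Without such evidence the limit is set by the topology: the malicious agents must number less than half of the connectivity [2].

Yemini, Nedić, Goldsmith and Gil [1] removed this limit using a random trust value attached to each transmission. An agent accumulates these values during an observation window, and then averages only over neighbors with a favorable history. If the trust value of a malicious sender has mean $1/2+c<1/2$, their deviation bound has the following consequence.

> A window of about $\ln|\mathcal M|/(2c^2)$ rounds overcomes $|\mathcal M|$ malicious agents, provided that the legitimate agents form a connected graph.

The dependence on $|\mathcal M|$ matters in a Sybil attack [3], where identities are cheap. Higher connectivity does not improve the guarantee, because each agent judges its neighbors alone. Yet in a $\lambda$-connected graph, each group of legitimate agents is observed by the others across at least $\lambda$ links. One might expect that pooling the observations divides the window by $\lambda$.

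We show that this is false in the worst case against a full-information adversary, that is, one who sees observations as they are made. Let there be at most $N$ agents, of which at most $n$ are legitimate, and let the legitimate graph be $\lambda$-edge-connected with $\lambda\ge3$. We let $N\to\infty$ first. Time is measured in units of $\ln N/D$, the length of a local likelihood-ratio test, where $D\in(0,\infty)$ is the divergence between the two trust distributions.

1) **Lower bound:** For $n\ge8\lambda$, we construct networks on which no protocol reaches even rough agreement before time $1-(8\lambda/n)^{1/(12\lambda)}$. This holds with known topology and unlimited communication.

2) **Achievability:** With unrestricted messages and computation, any time greater than $1-n^{-2/(\lambda-2)}$ suffices to obtain the exact nominal consensus value with high probability. Neither signatures nor knowledge of the topology are needed.

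3) **Optimal window:** For $n\ge64\lambda^2$, the optimal worst-case time is $1-n^{-\Theta(1/\lambda)}$. In particular, for every fixed connectivity there are large networks on which cooperation saves an arbitrarily small fraction of the window.

Section I-A reviews earlier work and Section II gives the model. Section III proves the three results. Section IV discusses the assumptions, and Section V concludes.

### A. Related Work

Trust values derived from wireless signals appear in [4], and observation windows in [5], [1]. Later work replaces the window by a decaying confidence parameter [6], recovers the exact average asymptotically [7], and propagates trust over directed graphs [8]. These papers analyze particular protocols.

**Sharing trust observations:** The closest work is crowd vetting [9], in which robots take majority votes over their neighbors' opinions. With enough common neighbors and a bounded ratio of spoofed to legitimate robots, a constant number of rounds suffices. That paper also gives a lower bound for robots that do not consult their neighbors. The dynamic version [10] uses on the order of $\log(N/|\mathcal L|)$ observations per pair, where $\mathcal L$ is the legitimate set. Mallick and Chebolu [11] find the optimal error exponent of authenticated Byzantine hypothesis testing on a fixed network. In our problem the number of identities grows with the number of observations.

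**Contributions in the context of previous work:** We know of no earlier lower bound showing that high connectivity can be useless to every trust-based protocol. The main new ingredient is an attack that recycles its fake identities at each level of a hierarchy. Several tools are borrowed:

- Steinhardt [12] hides a planted clique by comparing it with a model that has many equally plausible cliques.
- Our tags are chosen by the likelihood encoder [13], and Lemma 4 is a standard importance-sampling estimate [14].
- The last step of the lower bound is a scenario argument in the style of [15].
- The protocol uses route-labeled relaying [2], color coding [16], and the fixing of overly frequent coordinates, as in density-restoring arguments [17].

## II. Problem Description

Agents communicate over an undirected graph $\mathbb G=(\mathbb V,\mathbb E)$ with identifiers $\mathbb V\subseteq\{1,\dots,N\}$. The neighbors of $i$ form the set $\mathcal N_i$. An unknown set $\mathcal L$ of agents is legitimate and induces the graph $\mathbb G_{\mathcal L}$. The remaining agents $\mathcal M$ are malicious.

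Each $i\in\mathcal L$ has an input $x_i\in[-\eta,\eta]$. As in [1], the *nominal value* is $x^*=\sum_{i\in\mathcal L}v_ix_i$. The weights $v_i$ sum to one and are proportional to $\max\{|\mathcal N_i\cap\mathcal L|+1,\kappa\}$, for a known constant $\kappa$.

Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ with all other parameters fixed.

### A. The Model

In round $t=1,\dots,T$, each $i\in\mathcal L$ obtains an observation $\alpha_{ij}(t)\in[0,1]$ of every $j\in\mathcal N_i$. It then exchanges messages with its neighbors, and it knows which neighbor sent each message. After round $T$ it outputs a number $z_i$.

A *protocol* is any rule, possibly randomized, for choosing messages and outputs. Each agent knows its identifier, its neighbors, its input and the parameters $N,n,\lambda,P,Q$.

**Assumption 1.** An *instance* consists of a graph, a legitimate set, inputs and a malicious strategy such that the following hold.

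1. *[Connectivity]* We have $2\le|\mathcal L|\le n$, and $\mathbb G_{\mathcal L}$ is $\lambda$-edge-connected, where $\lambda\ge3$.
2. *[Trust observations]* The observations of a round are independent of each other and of the past. The law of $\alpha_{ij}(t)$ is $P$ if $j\in\mathcal L$ and $Q$ if $j\in\mathcal M$. The divergence $D=\int\ln(dP/dQ)\,dP$ lies in $(0,\infty)$.
3. *[Full information]* The malicious agents coordinate and know the whole execution so far, including the observations of the current round. They do not know future observations.

Adversaries with full knowledge are customary in resilient consensus [18]. The guarantees of [1] hold against them, because those guarantees allow any bounded sequence of malicious values.

**Definition II.1 (Weak consensus).** The legitimate agents reach *weak consensus* if their outputs are within $\eta/2$ of one another and within $\eta/2$ of the convex hull of their inputs.

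**Definition II.2 (Test of strength $a$).** For $a>0$, this is a test on $(a+o(1))\ln N/D$ observations of a neighbor that accepts a legitimate neighbor with probability $1-o(1)$ and a malicious one with probability $o(N^{-a})$.

Such a test exists: accept when the likelihood ratio is at least $N^a\ln N$. The two guarantees follow from the law of large numbers and Markov's inequality. Tests of strength one classify all neighbors correctly with probability $1-o(1)$. Flooding among accepted neighbors then gives every legitimate agent $x^*$. Thus $(1+o(1))\ln N/D$ rounds suffice without sharing any observation.

### B. Problem Definition

Let $T^*(n,\lambda,N)$ be the least $T$ for which some protocol reaches weak consensus with probability at least $3/4$ in every instance.

**Problem 1 (Limits of cooperation).** Bound $T^*$ from below, with no restriction on the protocol.

**Problem 2 (Optimal use of connectivity).** Find a protocol with matching dependence on $n$ and $\lambda$, and determine the connectivity at which sharing observations starts to help.

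## III. Analysis

### A. A Lower Bound for All Protocols

We proceed in three parts. First we build a hierarchical graph and surround it with clones. Next we let the clones invent observations so that each half of the legitimate graph is statistically invisible to the other half. Finally we deduce that consensus fails.

The adversary keeps many fake copies of each block of the hierarchy. A *label* records what a copy must have in common with other copies to be consistent with them. Labels lengthen with time, and the attack can continue while copies outnumber labels. Just before this fails, the adversary pairs copies of sibling blocks into copies of their parent. The part of the label that concerns links between the siblings can then be forgotten, which buys more time.

**The legitimate graph.** Assume $n\ge8\lambda$. Let $w=2^b$ be the least power of two with $w\ge2\lambda$, so that $w\le4\lambda-4$. Put $J=\lfloor\log_2(n/w)\rfloor-1\ge0$.

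The graph $H$ has vertices $0,\dots,w2^{J+1}-1$. A *$j$-block* is an interval of $w2^j$ vertices starting at a multiple of $w2^j$. The two $j$-blocks in a $(j+1)$-block are *siblings*. The two $J$-blocks are the *halves* $A$ and $B$.

Let $\nu(x)$ be the exponent of 2 in $x$, with $\nu(0)=\infty$. The edges of $H$ are as follows.

- Every 0-block is a clique.
- If $\nu(x)=r\le J$, a *link of rank $r$* joins $x$ to the vertex obtained by flipping the binary digit of weight $2^{b+r}$.

The value of that digit is the *side* of a vertex at rank $r$. It is constant on a $j$-block when $j\le r$.

**Lemma 1.** Each vertex lies on at most one link. A $j$-block has $w2^{j-r-1}$ vertices with $\nu(x)=r$ for each $r<j+b$, and one vertex with $\nu(x)\ge j+b$. The graph $H$ is $\lambda$-vertex-connected.

*Proof.* Flipping the digit preserves $\nu$, which gives the first claim. The second counts multiples of powers of two in an aligned interval. Hence any two sibling $r$-blocks are joined by a matching of $w/2$ links of rank $r$.

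Delete fewer than $w/2$ vertices. Each clique stays nonempty and connected, and each of these matchings keeps an edge. By induction every block stays connected. ∎

**The network.** Let $M=\lfloor N/(w2^{J+2})\rfloor$. A *pool* for a half consists of $M$ disjoint copies of each of its $2^J$ cliques. Each vertex of the half thus has $M$ *clones* in the pool.

The network $\mathbb G$ has four pools $A^+,A^-,B^+,B^-$. Agents have input $+\eta$ or $-\eta$ according to the superscript of their pool. For a link $\{x,y\}$ of rank less than $J$, join every clone of $x$ to every clone of $y$ in the same pool. For a link of rank $J$, join all clones of $x$ to all clones of $y$.

A *selection* in a pool consists of one copy of each of its cliques, so there are $M^{2^J}$ selections. A selection in an $A$-pool and a selection in a $B$-pool together induce a copy of $H$.

**Phases and slots.** Fix $\varepsilon>0$. There are phases $j=0,\dots,J$, of lengths

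$$T_j=\left\lfloor\frac{(1-\rho)\rho^j\ln M}{D+2\varepsilon}\right\rfloor,\qquad \rho=1-\frac1{4w+2}.\tag{1}$$

In phase $j$, a rank $r$ and its links are *inner* if $r<j$, *near* if $j\le r<\min\{j+b,J\}$, and *far* otherwise. By Lemma 1, a $j$-block has $w2^{j-r-1}$ link endpoints of each near rank $r$. It has at most

$$g_j=\max\{1,\,w2^{j-J-1}\}$$

far endpoints.

Phase $j$ has two *near slots* $(j,r,0)$ and $(j,r,1)$ for each near rank $r$, each of *width* $w2^{j-r-1}$. It also has one *far slot*, of width $g_j$. For a slot $\chi$ of width $g$, put

$$\ell_\chi=gT_j,\qquad K_\chi=\lceil e^{(D+\varepsilon)\ell_\chi}\rceil,\qquad f_\chi=dP^{\otimes\ell_\chi}/dQ^{\otimes\ell_\chi}.$$

A *tag* for $\chi$ is an element of $\{1,\dots,K_\chi\}$. A *table* for $\chi$ has $K_\chi$ rows and $\ell_\chi$ columns, with $g$ columns for each round of the phase.

The slots *open* in phase $j$ are the far slots of phases $0,\dots,j$ and the near slots $(i,r,s)$ with $i\le j\le r$. A *label* is a list of tags for the open slots. The number of labels is $\Lambda_j=\prod_{\chi\text{ open in phase }j}K_\chi$.

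**Lemma 2.** For every $j\le J$, we have $M/\Lambda_j\to\infty$.

*Proof.* The slots of phase $i$ that are open in phase $j$ have total width at most

$$g_i+2\sum_{r=j}^{J-1}w2^{i-r-1}\le1+2w2^{i-j}.$$

Summing geometric series and using the value of $\rho$ gives

$$\sum_{i=0}^j(1-\rho)\rho^i(1+2w2^{i-j})\le1-\rho^{j+1}+\frac{4w(1-\rho)}{2\rho-1}\rho^{j+1}=1.$$

By (1), $\ln\Lambda_j\le\frac{D+\varepsilon}{D+2\varepsilon}\ln M+O(1)$. ∎

**The reference process.** Fix a pool. For each round, each agent $q$ of the pool and each neighbor $p$ of $q$, we generate a *report of $p$ on $q$*. Agent $p$ will use this report as its observation of $q$.

During phase $j$, each $j$-block of the half has a family of disjoint *active copies*. Initially these are the $M$ copies of each clique. An agent is active if it belongs to an active copy. Phase $j$ has five steps, each using fresh randomness.

1. *Drawn tags.* For each near slot $(j,r,s)$, every active copy on side $s$ at rank $r$ draws a uniform tag.

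2. *Tables.* Every active copy receives a table for each slot of the phase in which it drew no tag, including the far slot. The entries are independent with law $Q$ and are generated round by round. Each near endpoint in the copy owns one column per round in the table of its rank. Each far endpoint owns one column per round in the far table.

3. *Reports.* In each round, the report of $p$ on $q$ is:
   - a fresh sample from $P$, if $p$ and $q$ lie in the same clique or the same active copy;
   - across a near link with both agents active, the entry of $q$'s column in the row named by the tag that $p$'s copy drew for that rank;
   - across a far link with $q$ active, the entry of $q$'s column in row 1;
   - a fresh sample from $Q$, in all other cases.

4. *Inferred tags.* At the end of the phase, a table with rows $y_1,\dots,y_{K_\chi}$ gives its copy the tag $\theta$ with probability $f_\chi(y_\theta)/Z$, where $Z=\sum_\theta f_\chi(y_\theta)$. If $Z=0$, the tag is uniform. With its inherited tags, each active copy now has a label.

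5. *Merging, if $j<J$.* For each pair of sibling blocks and each label, choose a uniformly random maximum matching between their active copies with that label. Matched pairs become the active copies of the parent and inherit the common tags. Unmatched copies become inactive permanently.

The *record* of the pool consists of everything generated in these steps. Denote its law by $\mathsf P_0$.

**The planted process.** Given a selection $S$, the *true copy* of a block is the part of $S$ that clones it. The law $\mathsf P_S$ results from three changes in every phase.

- **(a)** For each slot $(j,r,s)$ and each $(r+1)$-block, condition Step 1 so that the true copies on side $s$ of that block draw a common tag $\theta^*$.
- **(b)** In the corresponding table of each true copy on side $1-s$ of that block, draw row $\theta^*$ from $P$ instead of $Q$, and let Step 4 return $\theta^*$. Treat the far table of every true copy in the same way, with $\theta^*=1$.
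- **(c)** Condition Step 5 on matching the true copies of siblings with each other.

Sibling $j$-blocks lie in a common $(r+1)$-block for every $r\ge j$. By induction, their true copies are active and have equal labels, so (c) is well defined.

**Lemma 3.** Let $\mathcal L=S\cup S'$, where $S$ and $S'$ are selections in an $A$-pool and a $B$-pool. Under Assumption 1, the adversary can generate four independent records in which the reports of legitimate agents equal their observations. The records of these two pools have laws $\mathsf P_S$ and $\mathsf P_{S'}$, and the other two have law $\mathsf P_0$.

*Proof.* Consider four independent records with these laws, and condition on everything generated before a round. The table entries and fresh samples of that round are independent, with known laws.

The reports of legitimate agents are distinct members of this family. Indeed, a column of $q$ is read only by clones of a single vertex, and only one of those clones is legitimate.

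Let $p$ be legitimate. If its neighbor $q$ is legitimate, there are three cases. They share a clique or a true copy, or $p$ reads the planted row $\theta^*$ of a near table, or $p$ reads the planted row 1 of a far table. In each case the report has law $P$. If $q$ is malicious, it lies in no true copy, and the report has law $Q$.

The adversary can therefore insert the actual observations in these places and sample the remaining variables itself. Steps 1, 4 and 5 use no future observations. ∎

We next show that planting a uniformly random selection cannot be detected. We need the following estimate for the normalizer in Step 4.

**Lemma 4.** Suppose that one row of a table for $\chi$ is drawn from $P$ and the others from $Q$. For every $\delta>0$, we have $Z\le(1+\delta)K_\chi$ with probability $1-o(1)$.

*Proof.* Drop the subscript $\chi$ and put $\Gamma=e^{(D+\varepsilon/2)\ell}$. Since $\ell\to\infty$, we have $\Gamma/K\to0$, and the law of large numbers gives $P^{\otimes\ell}(f>\Gamma)\to0$. So the planted row contributes $o(K)$ in probability.

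For any other row, $f\mathbf 1_{\{f>\Gamma\}}$ has mean $P^{\otimes\ell}(f>\Gamma)=o(1)$. The variable $f\mathbf 1_{\{f\le\Gamma\}}$ has mean at most 1 and variance at most $\Gamma$. Apply Markov's inequality to the sum of the first parts and Chebyshev's inequality to the sum of the second. ∎

**Proposition 1 (Invisibility of a legitimate half).** Let $\overline{\mathsf P}$ be the average of $\mathsf P_S$ over all selections $S$. The total variation distance between $\overline{\mathsf P}$ and $\mathsf P_0$ is $o(1)$.

*Proof.* We first count the copies with a given label. Fix a $j$-block and one 0-block inside it, and follow the $M$ cliques that clone this 0-block. In each phase, give each clique the new tags of its active copy, or fresh uniform tags if it is inactive.

These cliques always lie in different copies, and by symmetry a tag inferred from an unplanted table is uniform. Under $\mathsf P_0$, all their tags are therefore independent and uniform. Under $\mathsf P_S$, the same holds for the $M-1$ cliques outside $S$, independently of the tags of the true clique. Every active copy of the block contains exactly one of the $M$ cliques. This gives two stochastic bounds at the end of phase $j$:

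- **(i)** Under $\mathsf P_0$, the number of active copies of the block with a fixed label is dominated by $\mathrm{Bin}(M,1/\Lambda_j)$.
- **(ii)** Under $\mathsf P_S$, the number with the label of the true copy is dominated by $1+\mathrm{Bin}(M-1,1/\Lambda_j)$.

We now compute $d\mathsf P_S/d\mathsf P_0$ along a record drawn from $\mathsf P_S$. Each change contributes one kind of factor.

- Conditioning $k$ uniform tags to agree contributes $K_\chi^{k-1}$.
- Planting a row and forcing its tag contributes $f_\chi(y_{\theta^*})\cdot Z/f_\chi(y_{\theta^*})=Z$.
- A uniform maximum matching between sets of sizes $a$ and $a'$ contains a given pair with probability $1/\max\{a,a'\}$. Forcing a merge therefore contributes $\max\{a,a'\}$.

The number of factors does not depend on $N$. With probability $1-o(1)$, every factor $Z$ is at most $(1+o(1))K_\chi$, by Lemma 4. With probability $1-o(1)$, every merge in phase $j$ contributes at most $(1+o(1))M/\Lambda_j$, by (ii) and Lemma 2.

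There are $2^{J-j-1}$ forced merges in phase $j$, and $2^J-1$ in total. Consider a near slot $\chi=(i,r,s)$. Each of the $2^{J-r-1}$ relevant $(r+1)$-blocks has $2^{r-i}$ true copies on each side. Changes (a) and (b) thus give $K_\chi$ the exponent

$$2^{J-r-1}(2^{r-i+1}-1)=2^{J-i}-2^{J-r-1}.$$

The slot is open in phases $i,\dots,r$, so the merges give $K_\chi$ the exponent

$$-\sum_{j=i}^{r}2^{J-j-1}=-(2^{J-i}-2^{J-r-1}).$$

The two exponents cancel. For the far slot of phase $i$, the corresponding exponents are $2^{J-i}$ and $-(2^{J-i}-1)$, which leave one factor $K_\chi$. The far slots are exactly those open in phase $J$. Hence, for every $\delta>0$,

$$\frac{d\mathsf P_S}{d\mathsf P_0}\le(1+\delta)M^{2^J-1}\Lambda_J\tag{2}$$

with $\mathsf P_S$-probability $1-o(1)$, uniformly in $S$.

Let $\mathcal F$ be the set of active copies of the whole half whose far tags all equal 1. Under $\mathsf P_S$, we always have $S\in\mathcal F$. Put $\mu=M/\Lambda_J$. For any event $E$, averaging (2) over the $M^{2^J}$ selections gives

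$$\overline{\mathsf P}(E)\le o(1)+\frac{1+\delta}{\mu}\sum_S\mathsf P_0(E,\ S\in\mathcal F)=o(1)+\frac{1+\delta}{\mu}\,\mathsf E_0\big[|\mathcal F|\mathbf 1_E\big].$$

By (i), $\mathsf E_0(|\mathcal F|-\mu)_+\le\sqrt\mu$. Thus

$$\overline{\mathsf P}(E)\le o(1)+(1+\delta)\big(\mathsf P_0(E)+\mu^{-1/2}\big),$$

uniformly in $E$. Since $\mu\to\infty$ and $\delta$ is arbitrary, the claim follows. ∎

We can now prove the main result.

**Theorem 1 (Lower Bound on the Observation Window).** Let $\lambda\ge3$, $n\ge8\lambda$ and

$$\tau<1-(8\lambda/n)^{1/(12\lambda)}.$$

Under Assumption 1, every protocol with $T\le\tau\ln N/D$ rounds has:

1. an instance in which weak consensus fails with probability at least $1/3-o(1)$;
2. an instance in which some legitimate agent has $|z_i-x^*|\ge\eta/2$ with probability at least $1/2-o(1)$.

In these instances $\mathbb G_{\mathcal L}$ is $\lambda$-vertex-connected. The conclusions hold even if the agents know $\mathbb G$ and may exchange messages any finite number of times per round.

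*Proof.* We have $4w+2\le16\lambda$ and $J+1\ge\log_2(n/(8\lambda))$. Since $16\ln2<12$,

$$\rho^{J+1}\le e^{-(J+1)/(16\lambda)}\le(8\lambda/n)^{1/(12\lambda)}.$$

The phases last $(1-\rho^{J+1})\ln N/(D+2\varepsilon)-O(1)$ rounds in total. For small $\varepsilon$ and large $N$, they cover the whole execution.

For signs $\sigma,\sigma'$, scenario $(\sigma,\sigma')$ draws independent uniform selections $S$ in $A^\sigma$ and $S'$ in $B^{\sigma'}$, and sets $\mathcal L=S\cup S'$. The adversary acts as in Lemma 3. Every malicious agent runs the protocol faithfully, using its reports as observations. All outputs are then given by one function of the four records and the protocol's coins, the same in every scenario.

Let $z_A$ and $z_B$ be the outputs of the legitimate clones of a fixed vertex of $A$ and a fixed vertex of $B$. In scenarios $(+,+)$ and $(+,-)$, the selection $S$ and the two $A$-records have the same joint law. They are independent of the two $B$-records, whose law is $\overline{\mathsf P}\otimes\mathsf P_0$ in the first scenario and $\mathsf P_0\otimes\overline{\mathsf P}$ in the second. By Proposition 1, the two laws of $z_A$ differ by $o(1)$ in total variation. The same holds for $z_B$ in scenarios $(-,-)$ and $(+,-)$.

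Suppose that weak consensus fails with probability at most $p$ in every instance, and hence in every scenario. Then $z_A\ge\eta/2$ with probability at least $1-p$ in $(+,+)$. Likewise, $z_B\le-\eta/2$ with probability at least $1-p$ in $(-,-)$. In $(+,-)$ both inequalities hold with probability at least $1-2p-o(1)$, and then the outputs differ by at least $\eta$. So $p\ge1-2p-o(1)$, which proves part 1.

In $(+,+)$ the nominal value is $\eta$. In $(+,-)$ it is 0, because flipping the leading binary digit is an automorphism of $H$ that exchanges the halves. The events $|z_A-\eta|<\eta/2$ and $|z_A|<\eta/2$ are disjoint, which proves part 2. ∎

The malicious agents in this attack invent observations but never forge messages or equivocate. Signatures and reliable broadcast therefore do not defeat it.

### B. A Protocol with Matching Dependence on Connectivity

We turn to Problem 2. Each agent keeps lists of candidates for successive parts of the legitimate graph and shortens them with fresh tests. Either a list shrinks at a rate equal to the number of edges entering its part from earlier parts, or some legitimate agent occurs in it so often that it is cheap to guess.

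Fix $\varepsilon>0$ and put

$$\gamma=n^2\varepsilon,\qquad\zeta=n^2\gamma,\qquad R=\left\lceil(1+\zeta)\big(1-n^{-2/(\lambda-2)}\big)/\varepsilon\right\rceil.$$

**Communication.** A *relay* lasts $n$ rounds, and each message in it carries its route. An agent keeps a message only if the route ends with the sender. It then appends its own identifier and forwards the message.

The agents first relay their inputs and neighbor sets. In each of stages $1,\dots,R$, they test all neighbors at strength $\varepsilon$ on fresh observations and then relay their accepted sets. Stage $R+1$ does the same at strength $2\zeta$.

At the end of each stage, agent $i$ stores one set for every sequence of at most $n$ distinct identifiers ending at $i$. For the sequence $(i)$ this is its own accepted set. For any other sequence it is the set received along that route, or the empty set if none or several arrived. If all agents in the sequence are legitimate, the stored set is authentic when the sequence is a path in $\mathbb G$, and empty otherwise.

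The rest of the protocol is local computation at $i$.

**Templates and chains.** A *template* has two components.

- A graph on *roles* $0,\dots,k$, with $k<n$, in which every role $u>0$ has a smaller neighbor.
- Disjoint classes of identifiers $V_0,\dots,V_k$, with $i\in V_0$, each defined by prescribing at most $n$ binary digits.

There are $N^{o(1)}$ templates. An *assignment* on a set of roles maps each role $u$ into $V_u$, and maps role 0 to $i$.

A *chain* is a sequence $U_0\subsetneq\dots\subsetneq U_m=\{0,\dots,k\}$ of connected sets of roles containing 0. Set $U_{-1}=\emptyset$, and call $U_h\setminus U_{h-1}$ *layer $h$*. Each layer has an exponent $s_h$. For every assignment $\phi$ on $U_{h-1}$, it also has a list $\mathcal E_h(\phi)$ of at most $N^{s_h}$ extensions of $\phi$ to $U_h$.

Initially $U_h=\{0,\dots,h\}$, the lists contain all extensions, $s_0=0$, and $s_h=1$ for $h\ge1$. For $h\ge1$, let $e_h$ be the number of edges between layer $h$ and $U_{h-1}$. Then $1\le e_h<n^2$. While $m\ge1$, two moves are available.

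*Transfer.* Choose $h\ge1$ and a role $u$ in layer $h$ adjacent to $U_{h-1}$. Call an identifier *frequent for $(\phi,u)$* if at least $N^{s_h-\gamma}$ members of $\mathcal E_h(\phi)$ assign it to $u$. There are at most $N^\gamma$ such identifiers.

Move $u$ into $U_{h-1}$. Replace each member $\phi$ of each list of layer $h-1$ by its extensions with an identifier frequent for $(\phi,u)$, and raise $s_{h-1}$ by $\gamma$. Split the lists of layer $h$ according to their value at $u$, keeping $s_h$. If layer $h$ is now empty, delete it and renumber.

*Filter.* Take the next unused stage among $1,\dots,R$. For every $h\ge1$ and every $\phi$, keep $\psi\in\mathcal E_h(\phi)$ only if it passes a check for each edge $\{a,u\}$ with $a\in U_{h-1}$ and $u$ in layer $h$. The check takes a fixed path from $a$ to 0 inside $U_{h-1}$. It requires $\psi(u)$ to belong to the set stored for the image of this path under $\phi$.

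Then lower $s_h$ by $\varepsilon e_h$, and empty every list longer than the new $N^{s_h}$.

Each transfer lowers the sum of the layer indices of the roles, so there are fewer than $n^2$ transfers. In total they raise the exponents by at most $\zeta$. The number of move sequences is bounded independently of $N$.

Agent $i$ tries all templates and all move sequences. Whenever it reaches $m=0$, it obtains at most $N^\zeta$ assignments of all roles. These assignments, together with their templates, are its *candidates*. There are at most $N^{\zeta+o(1)}$ of them.

**Proposition 2.** With probability $1-o(1)$, uniformly over instances, some candidate is an isomorphism from its template graph onto $\mathbb G_{\mathcal L}$.

*Proof.* Number the legitimate agents in breadth-first order from $i$, and let $\phi^*(u)$ be agent number $u$. For each pair of them, choose a binary digit in which their identifiers differ. Let $V_u$ consist of the identifiers that agree with $\phi^*(u)$ on the digits chosen for pairs containing it. With the graph $\mathbb G_{\mathcal L}$, this gives a template in which $\phi^*(u)$ is the only legitimate member of $V_u$.

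Write $\phi_h^*$ for the restriction of $\phi^*$ to $U_h$. We maintain

$$\phi_h^*\in\mathcal E_h(\phi_{h-1}^*)\quad\text{for all }h.\tag{3}$$

If some transferable role $u$, in layer $h$, has $\phi^*(u)$ frequent for $(\phi_{h-1}^*,u)$, transfer it. This preserves (3). If there is no such role, apply a filter. The chain before a filter depends only on earlier stages, so the tests used by the filter are independent of it.

*A filter preserves (3) with probability $1-o(1)$.* Consider the list $\mathcal E_h(\phi_{h-1}^*)$ for $h\ge1$. Its checks use authentic sets, so $\phi_h^*$ passes with probability $1-o(1)$. It remains to show that the list is not emptied.

Fewer than $nN^{s_h-\gamma}=o(N^{s_h-\varepsilon e_h})$ members agree with $\phi^*$ at some transferable role of the layer. Every other member needs $e_h$ distinct acceptances of non-legitimate identifiers by legitimate agents. It passes with probability $o(N^{-\varepsilon e_h})$. By Markov's inequality, at most $N^{s_h-\varepsilon e_h}$ members remain with probability $1-o(1)$.

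Moreover, the true identifier of a transferable role occurs at least once and is not frequent. So $s_h>\gamma$ before the filter, and $s_h>0$ after it. There are at most $R$ filters, so we may assume that all of them preserve (3).

*The stages do not run out.* Give each layer $h\ge1$ a budget $\bar s_h$. It starts at $1+\zeta$, falls by $\varepsilon e_h$ at each filter, and is unchanged by transfers. After $t$ filters, put $\sigma_t=1+\zeta-\varepsilon t$. Since $e_h\ge1$,

$$0<s_h\le\bar s_h\le\sigma_t.$$

The potential $\Phi=\sigma_t+\sum_{h\ge1}\bar s_h$ is therefore at most $(m+1)\sigma_t$, and transfers do not increase it.

The $m+1$ layers partition a $\lambda$-edge-connected graph, so $\sum_{h\ge1}e_h\ge\lambda(m+1)/2$. The next filter thus multiplies $\Phi$ by at most

$$1-\frac{\lambda\varepsilon}{2\sigma_t}\le\left(\frac{\sigma_{t+1}}{\sigma_t}\right)^{\lambda/2},$$

by Bernoulli's inequality. Immediately after filter number $t$, we obtain

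$$\sigma_t<\Phi\le n\sigma_0(\sigma_t/\sigma_0)^{\lambda/2}.$$

It follows that $\sigma_t>\sigma_0n^{-2/(\lambda-2)}$, and hence $t<R$. The process therefore reaches $m=0$, where (3) says that $\phi^*$ is a candidate. ∎

**Theorem 2 (Achievable Observation Window).** Let $\lambda\ge3$ and $\tau>1-n^{-2/(\lambda-2)}$. Under Assumption 1, for large $N$ there is a protocol with at most $\tau\ln N/D$ rounds in which all legitimate agents output exactly $x^*$ with probability $1-o(1)$, uniformly over instances.

*Proof.* In each template, take the least neighbor of a role $u>0$ as its parent. This defines a tree rooted at 0. Agent $i$ *confirms* a candidate $\phi$ if, for every $u>0$, the identifier $\phi(u)$ lies in the stage-$(R+1)$ set stored for the image of the tree path from the parent of $u$ to 0.

Suppose that a candidate contains a non-legitimate identifier, and take the least role $u$ that has one. The route used to check $u$ contains only legitimate agents, so its stored set is authentic or empty. The candidates are fixed before stage $R+1$. This candidate is therefore confirmed with probability $o(N^{-2\zeta})$.

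By a union bound and Proposition 2, the following holds with probability $1-o(1)$: all confirmed candidates contain only legitimate agents, and one of them covers $\mathcal L$.

Agent $i$ chooses a confirmed candidate with the most roles. Its image is $\mathcal L$, and its tree edges are edges of $\mathbb G$, because legitimate agents accept only neighbors. The inputs and neighbor sets relayed along this tree are authentic, and they determine $x^*$. A union bound over $i\in\mathcal L$ proves correctness.

The protocol takes $(R\varepsilon+2\zeta+o(1))\ln N/D$ rounds. As $\varepsilon\to0$, the coefficient $R\varepsilon+2\zeta$ tends to $1-n^{-2/(\lambda-2)}$. ∎

### C. The Optimal Window

The two theorems together answer Problems 1 and 2.

**Corollary 1.** Under Assumption 1, if $\lambda\ge3$ and $n\ge64\lambda^2$, then

$$1-n^{-1/(24\lambda)}\le\liminf_{N\to\infty}\frac{DT^*}{\ln N}\le\limsup_{N\to\infty}\frac{DT^*}{\ln N}\le1-n^{-6/\lambda}.$$

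Both limits have order $\min\{1,(\ln n)/\lambda\}$, with absolute constants. Along a sequence of such pairs $(n,\lambda)$, they tend to 1 exactly when $\lambda/\ln n\to0$, and to 0 exactly when $\lambda/\ln n\to\infty$.

*Proof.* Use $8\lambda/n\le n^{-1/2}$ in Theorem 1 and $2/(\lambda-2)\le6/\lambda$ in Theorem 2. The rest follows from the behavior of $1-e^{-x}$ for $x>0$. ∎

The main guarantees of [1] assume only that the means of the trust values are known. Our bounds extend to that setting.

**Corollary 2 (Known means).** Let $-1/2<c<0<d<1/2$. Suppose that a protocol must work for all laws $P,Q$ on $[0,1]$ with means $1/2+d$ and $1/2+c$. Then Theorems 1 and 2 and Corollary 1 hold with

$$D=\mathrm{kl}\big(\tfrac12+d\,\big\|\,\tfrac12+c\big),$$

where $\mathrm{kl}$ is the divergence between Bernoulli laws.

*Proof.* For the lower bound, take $P$ and $Q$ to be Bernoulli. The protocol uses the laws only through Definition II.2, so it suffices to supply tests.

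Accept a neighbor if the mean of $\ell$ observations is at least $a_\ell=1/2+d-\ell^{-1/4}$. By Chebyshev's inequality, a legitimate neighbor passes with probability $1-o(1)$. Hoeffding's inequality [19, Theorem 1] states that an average of $\ell$ independent $[0,1]$-valued variables with mean $\mu<a$ is at least $a$ with probability at most $e^{-\ell\,\mathrm{kl}(a\|\mu)}$. A malicious neighbor thus passes with probability at most $e^{-\ell(D-o(1))}$. ∎

For example, the simulations of [1] use means with $d=-c=0.05$. For these means, the window guaranteed by the deviation theorem of [1] is about $200\ln N$. A local test with a shifted threshold needs about $49.8\ln N$. By Corollary 2, no guarantee based on these means can lower the constant further on large networks of sublogarithmic connectivity.

## IV. Discussion

The attack needs access to the current observations, and our construction fails without secrecy being broken in this way. Suppose that observations and messages between legitimate agents are secret, and that the network of Section III-A is known. Let all agents first test their neighbors at strength $2/w$.

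Inductively, each true $r$-block knows its members and announces them across its rank-$r$ links. It considers a set as its sibling only if all $w/2$ relevant endpoints of that set announce it. There are at most $N$ such sets, and all these endpoints of a false one are malicious. The rank-$r$ tests have not been disclosed, so a false set passes all of them with probability $o(1/N)$. Thus $(1/\lambda+o(1))\ln N/D$ rounds suffice on this network. For $n\ge64\lambda^2$, exposing the observations therefore costs a factor of order at least $\min\{\lambda,\ln n\}$ here.

The results have other limits. They concern the worst $\lambda$-connected graph, and particular graphs may allow shorter windows. In particular, we do not determine the optimal window for complete graphs. The constants in the two exponents differ by a factor that approaches 24 for large $\lambda$. We take $N\to\infty$ before $n$ grows, so the results do not address a bounded ratio of malicious to legitimate agents. Finally, the protocol may use $N^{O(n)}$ communication and computation. Its purpose is to show that the lower bound has the correct form.

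## V. Conclusion

We studied trust-based consensus against a full-information adversary with many identities. For $\lambda\ge3$ and $n\ge64\lambda^2$, the optimal worst-case window is asymptotically

$$\big(1-n^{-\Theta(1/\lambda)}\big)\frac{\ln N}{D}.$$

When the connectivity is $o(\ln n)$, judging each neighbor separately, as in [1], is asymptotically optimal among all protocols once the test threshold is tuned. At higher connectivity, sharing observations guarantees a speedup of order $\lambda/\ln n$, and this order cannot be improved.

## References

[1] M. Yemini, A. Nedić, A. J. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," *IEEE Trans. Robotics*, vol. 38, 2022. arXiv:2103.05464.

[2] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, 1982.

[3] J. R. Douceur, "The Sybil attack," in *Proc. IPTPS*, 2002.

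[4] S. Gil, S. Kumar, M. Mazumder, D. Katabi, and D. Rus, "Guaranteeing spoof-resilient multi-robot networks," *Autonomous Robots*, 2017.

[5] T. Wheeler, E. Bharathi, and S. Gil, "Switching topology for resilient consensus using Wi-Fi signals," in *Proc. ICRA*, 2019.

[6] L. Ballotta, Á. Vékássy, S. Gil, and M. Yemini, "Confidence boosts trust-based resilience in cooperative multi-robot systems," arXiv:2506.08807, 2025.

[7] C. N. Hadjicostis and A. D. Domínguez-García, "Trustworthy distributed average consensus," in *Proc. IEEE CDC*, 2022.

[8] O. E. Akgün, A. K. Dayı, S. Gil, and A. Nedić, "Learning trust over directed graphs in multiagent systems," arXiv:2212.02661, 2022.

[9] F. Mallmann-Trenn, M. Cavorsi, and S. Gil, "Crowd vetting: Rejecting adversaries via collaboration with application to multi-robot flocking," arXiv:2012.06291, 2020.

[10] M. Cavorsi, F. Mallmann-Trenn, D. Saldaña, and S. Gil, "Dynamic crowd vetting: Collaborative detection of malicious robots in dynamic communication networks," arXiv:2304.00551, 2023.

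[11] A. Mallick and I. Chebolu, "What information survives authenticated Byzantine communication?" arXiv:2611.30473, 2026.

[12] J. Steinhardt, "Does robustness imply tractability? A lower bound for planted clique in the semi-random model," arXiv:1704.05120, 2017.

[13] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[14] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

[15] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, vol. 1, 1986.

[16] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.

[17] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," in *Proc. FOCS*, 2017.

[18] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

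[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
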